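# The price of submodular penalties in network design with general connectivity requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prize-collecting network design with arbitrary edge-connectivity requirements. The penalty is a monotone submodular function of the cuts that fall short. It is given by a value oracle and satisfies closure properties modeled on those of Sharma, Swamy and Williamson. Let $\rho(\alpha)=1/(1-\mathrm e^{-1/\alpha})$. We give a $(\rho(2)+\varepsilon)$-approximation algorithm, where $\rho(2)\approx2.54$. The previous bound for penalties on cuts was logarithmic in the largest requirement and needed a decomposable penalty.

When capacity may be bought fractionally, our ratio is $\mathrm e/(\mathrm e-1)+\varepsilon$, and we prove that any ratio below $\mathrm e/(\mathrm e-1)$ needs exponentially many queries. For the integral problem, we prove that $\rho(2)$ is optimal among methods that pay twice the cost of a fractional network. We do not rule out other methods.

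These lower bounds follow from a general theorem. For every covering problem closed under disjoint copies, threshold rounding gives the best ratio attainable with polynomially many queries and unrestricted time. For stabbing 2-intervals with submodular penalties, $\rho(2)$ is the exact approximation threshold.

## 1 Introduction and related work

In a prize-collecting problem, any requirement may be abandoned for a penalty. Bienstock et al. [BGSW93] approached such problems by solving a linear program, keeping the requirements that are served beyond a threshold, and rounding what remains. Goemans observed that a random threshold does better (see [WS11, Section 5.7]). If the last step loses a factor $\alpha$, the resulting ratio is

$$\rho(\alpha)=\frac{1}{1-\mathrm e^{-1/\alpha}},\qquad \rho(1)=1.5819\ldots,\qquad \rho(2)=2.5414\ldots$$

Hajiaghayi and Jain [HJ06] obtained $\rho(2)$ for Steiner forest. Sharma, Swamy and Williamson [SSW07] sought a general form for penalties in network design. They let the penalty be a submodular function of the whole family of violated cuts, and obtained $\rho(2)$ for 0-1 requirements. Ahmadi et al. later improved both results to 2 [AGH+25a, AGH+25b].

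Less is known when requirements can be as large as $K>1$. Hajiaghayi, Khandekar, Kortsarz and Nutov [HKKN12] obtained $\rho(2)$ when the penalty is a submodular function of the unsatisfied *pairs*. For penalties on *cuts*, Nagarajan, Sharma and Williamson [NSW08] obtained $2.54\log K$, assuming that the penalty decomposes into functions of the 0-1 kind. Ahmadi et al. [AGH+25b] ask whether this can be lowered to $2\log K$.

This paper addresses two questions. Does the general cut model have a constant approximation ratio? And is $\rho(\alpha)$ an artifact of threshold rounding, or the true price of allowing penalties?

We begin with the model. The input is an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, integer costs $c_e\ge0$, integer bounds $u_e\ge1$, and an integer $K\ge1$. All numbers are in binary. A *network* is a vector in the box

$$\mathbb B=\{w\in\mathbb R^E:0\le w\le u\},$$

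and its cost is $c(w)=\sum_e c_ew_e$. Setting $u_e=K$ models unlimited copies of an edge.

A *shortfall* is a pair $(S,k)$ with $\emptyset\ne S\subsetneq V$ and $k\in\{1,\dots,K\}$. A penalty function $\pi$ assigns a nonnegative integer to each family of shortfalls. The network $w$ pays

$$\Pi(w)=\pi(\mathrm{viol}(w)),\qquad\text{where}\quad \mathrm{viol}(w)=\{(S,k):w(\delta(S))<k\}.$$

We say that a shortfall $\sigma$ is *free given* $\mathcal A$ if $\pi(\mathcal A\cup\{\sigma\})=\pi(\mathcal A)$. We assume the following properties, whenever the pairs involved are shortfalls.

- (Submodularity) $\pi$ is monotone and submodular, and $\pi(\emptyset)=0$.
- (Level property) $(S,k+1)$ is free given $\{(S,k)\}$.
- (Complement property) $(V\setminus S,k)$ is free given $\{(S,k)\}$.
- (Disjoint union property) If $S\cap T=\emptyset$, then $(S\cup T,k)$ is free given $\{(S,k),(T,k)\}$.

An oracle evaluates $\pi$ on explicitly listed families. Polynomial time means polynomial in the input size and in $\log(1+\pi_{\max})$, where $\pi_{\max}$ is the largest penalty.

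Let $\mathrm{OPT}$ be the minimum of $c(w)+\Pi(w)$ over integral networks, and let $\mathrm{OPT}_{\rm frac}$ be the minimum over all networks. The latter exists because $\Pi$ is lower semicontinuous.

**THEOREM 1.1.** *Fix a rational $\alpha\ge1$ and $\varepsilon>0$. For penalties with the four properties above, a deterministic polynomial-time algorithm finds $w\in\mathbb B$ with*

$$\alpha\,c(w)+\Pi(w)\le(\rho(\alpha)+\varepsilon)\,\mathrm{OPT}_{\rm frac}.$$

*One can also find, in polynomial time, an integral network whose cost plus penalty is at most $(\rho(2)+\varepsilon)\,\mathrm{OPT}_{\rm frac}$.*

The displayed guarantee is optimal for every $\alpha$.

**THEOREM 1.2.** *Fix a rational $\alpha\ge1$ and $\varepsilon>0$. There is $\kappa>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $2^{\kappa n}$ queries, there is an $n$-vertex instance on which its output $w\in\mathbb B$ satisfies*

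$$\alpha\,c(w)+\Pi(w)>(\rho(\alpha)-\varepsilon)\,\mathrm{OPT}$$

*with probability at least $1-2^{-\kappa n}$. The penalty in this instance is a submodular function of the unsatisfied pairs. The numbers $K$ and $u_e$ depend only on $\alpha$ and $\varepsilon$.*

With $\alpha=1$, the two theorems show that the approximation threshold of the fractional problem is exactly $\mathrm e/(\mathrm e-1)$. Without penalties, that problem is a linear program.

With $\alpha=2$, Theorem 1.2 applies to every method that decides which requirements to keep and then relies on Jain's guarantee of twice the LP value [Jai01]. No rule for making that decision can certify a ratio below $\rho(2)$, even in the model of [HKKN12]. We do not determine the threshold of the integral problem. Our unconditional lower bound for it is $\mathrm e/(\mathrm e-1)$.

The lower-bound argument applies to any covering problem, and Theorem 6.1 characterizes the best ratio attainable with polynomially many queries. It also gives a problem for which 2.54 is unconditionally the right constant. In *2-interval stabbing*, one chooses weighted points on a line so as to hit given sets, each a union of two intervals. Without penalties there is a 2-approximation algorithm [HL06].

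**THEOREM 1.3.** *Consider 2-interval stabbing with a monotone submodular penalty on the sets that are not hit, given by a value oracle. For every fixed $\varepsilon>0$, there is a polynomial-time $(\rho(2)+\varepsilon)$-approximation algorithm. Every $(\rho(2)-\varepsilon)$-approximation algorithm needs exponentially many queries.*

Several ingredients come from earlier work. Using Edmonds' greedy algorithm [Edm70] on a laminar family of cuts inside the ellipsoid method is the idea of [SSW07]. Gomory–Hu trees were used for proper functions in [GGW98]. We handle the bounds $u_e$ with knapsack-cover inequalities [CFLP00], which play the role of the strengthened relaxation in [HKKN12]. Our algorithm combines these by running a single greedy pass through the cut trees of several rescaled networks. This treats all connectivity levels at once.

The lower bound uses hidden-set rank functions of the kind in [SF11]. It follows the principle that gaps of relaxations can be turned into query lower bounds [Von13, EVW13]. What we add is an exact correspondence with threshold rounding, and instances that are tight at all thresholds simultaneously.

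Section 2 develops the model. Section 3 describes the main subroutine, Section 4 analyzes it, and Section 5 completes the proof of Theorem 1.1. Section 6 contains the lower bounds.

## 2 Our model

**2.1 Proper functions and penalties on pairs.** A function $f:2^V\to\{0,\dots,K\}$ is *proper* [GW95, GGW98] if $f(V)=0$, $f(S)=f(V\setminus S)$, and $f(S\cup T)\le\max\{f(S),f(T)\}$ for disjoint $S,T$.

Suppose that each customer $i$ has a proper function $f_i$. Let $p$ be a monotone submodular function on sets of customers, with $p(\emptyset)=0$. Define

$$\pi(\mathcal A)=p(\{i: k\le f_i(S)\text{ for some }(S,k)\in\mathcal A\}).$$

The map from families to sets of customers preserves unions, so $\pi$ is monotone and submodular. In each of the other three properties, the added shortfall brings in no new customer. The penalty $\Pi(w)$ is the value of $p$ on the customers whose requirements $w$ fails to meet.

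Now let $f_i(S)=r_i$ if $S$ separates a pair $s_i,t_i$, and $f_i(S)=0$ otherwise. This gives the model of [HKKN12]. A penalty for each missing unit of connectivity is obtained by using one customer per unit.

Parity requirements such as $T$-joins are also allowed. They are excluded if the union property is imposed on overlapping sets, as in [SSW07], because two overlapping even sets can have an odd union.

**2.2 Penalties on cuts.** With $K=1$, our model contains that of [SSW07]. More generally, let $\pi_1,\dots,\pi_K$ be penalty functions of that 0-1 kind, and put

$$\pi(\mathcal A)=\sum_{k=1}^K\pi_k(\{S:(S,j)\in\mathcal A\text{ for some }j\le k\}).$$

Every summand has our four properties, and

$$\Pi(w)=\sum_k\pi_k(\{S:w(\delta(S))<k\}).$$

So penalties that decompose by level are a special case. We do not assume any such decomposition.

**2.3 A short description of the violated family.** The family $\mathrm{viol}(w)$ can be exponentially large, so we cannot pass it to the oracle. We now replace it by fewer than $n$ shortfalls. Let $\mathrm{cl}(\mathcal A)$ be the set of shortfalls that are free given $\mathcal A$.

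**LEMMA 2.1.** *We have $\pi(\mathrm{cl}(\mathcal A))=\pi(\mathcal A)$. If $\sigma$ is free given some subfamily of $\mathrm{cl}(\mathcal A)$, then $\sigma\in\mathrm{cl}(\mathcal A)$.*

*Proof.* By submodularity, adding any number of elements of marginal value zero leaves $\pi(\mathcal A)$ unchanged. For the second claim, submodularity makes $\sigma$ free given $\mathrm{cl}(\mathcal A)$. Hence $\pi(\mathcal A\cup\{\sigma\})\le\pi(\mathrm{cl}(\mathcal A)\cup\{\sigma\})=\pi(\mathcal A)$. ∎

Let $\mu_w(s,t)$ be the minimum $s$-$t$ cut value under capacities $w$. A *Gomory–Hu tree* is a tree on $V$ with the following property: deleting any edge $st$ splits $V$ into the two sides of a minimum $s$-$t$ cut. Such a tree can be computed in polynomial time [GH61]. Fix one, let $S_{st}$ be either side of the cut given by $st$, and define

$$\mathrm{gen}(w)=\{(S_{st},\lfloor\mu_w(s,t)\rfloor+1): st\text{ is a tree edge with }\mu_w(s,t)<K\}.$$

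Note that $\mathrm{gen}(w)\subseteq\mathrm{viol}(w)$.

**LEMMA 2.2.** *Let $(S,k)$ be a shortfall with $\mu_w(s,t)<k$ for all $s\in S$ and $t\notin S$. Then $(S,k)\in\mathrm{cl}(\mathrm{gen}(w))$. In particular, $\Pi(w)=\pi(\mathrm{gen}(w))$.*

*Proof.* Call a set $U$ *good* if $(U,k)\in\mathrm{cl}(\mathrm{gen}(w))$. By Lemma 2.1, good sets are closed under complements and under disjoint unions other than $V$.

Every tree edge $st$ leaving $S$ has $\lfloor\mu_w(s,t)\rfloor+1\le k\le K$. By the level and complement properties, both sides of its cut are good.

Delete all these edges from the tree, and let $U$ be a resulting component. Then $V\setminus U$ is the disjoint union of the far sides of the deleted edges incident with $U$. Hence $U$ is good. The set $S$ is a disjoint union of such components, so it is good too.

Every member of $\mathrm{viol}(w)$ satisfies the hypothesis. Therefore $\mathrm{gen}(w)\subseteq\mathrm{viol}(w)\subseteq\mathrm{cl}(\mathrm{gen}(w))$, and Lemma 2.1 gives the last claim. ∎

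**2.4 From fractional to integral networks.** We use Jain's theorem [Jai01] in the following form. Suppose that $w\in\mathbb B$ and that the integers $r(s,t)$ satisfy $r(s,t)\le\mu_w(s,t)$ for all pairs. Then one can find in polynomial time an integral $w'\in\mathbb B$ with $c(w')\le2c(w)$ and $\mu_{w'}(s,t)\ge r(s,t)$ for all pairs. Large multiplicities cause no difficulty, since one can keep $\lfloor w\rfloor$ and round only the remainder.

**LEMMA 2.3.** *Given a rational $w\in\mathbb B$, one can find in polynomial time an integral $w'\in\mathbb B$ with $c(w')\le2c(w)$ and $\Pi(w')\le\Pi(w)$.*

*Proof.* Apply Jain's theorem with $r(s,t)=\lfloor\mu_w(s,t)\rfloor$. Let $(S,k)\in\mathrm{viol}(w')$, $s\in S$ and $t\notin S$. Then $\lfloor\mu_w(s,t)\rfloor\le w'(\delta(S))<k$, and so $\mu_w(s,t)<k$. By Lemma 2.2, $\mathrm{viol}(w')\subseteq\mathrm{cl}(\mathrm{gen}(w))$. The latter family has penalty $\Pi(w)$. ∎

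## 3 The algorithm

The main subroutine takes a point $x\in\mathbb B$. It returns a network together with an affine function that bounds the objective from below on all of $\mathbb B$. The value of this function at $x$ will pay for the network.

Fix an integer $N\ge1$ and define

$$q=1+\frac1{\alpha N},\qquad t_j=q^{\,j-N-1}\quad(j=1,\dots,N+1),\qquad \rho_N=\frac1{1-q^{-N}}.$$

Then $t_1<\dots<t_{N+1}=1$, and $\rho_N\to\rho(\alpha)$ as $N\to\infty$.

**Algorithm 1: Probe$(x)$.**

1. Set $\mathcal L\leftarrow\emptyset$.
2. For $j=1,\dots,N$, let $w^j_e=\min\{u_e,x_e/t_j\}$ for all $e\in E$. Process each $\sigma=(S,k)\in\mathrm{gen}(w^j)\setminus\mathcal L$ in turn:
   - Set $y_\sigma=\pi(\mathcal L\cup\{\sigma\})-\pi(\mathcal L)$, and add $\sigma$ to $\mathcal L$.
   - Let $A_\sigma=\{e\in\delta(S):w^j_e=u_e\}$, and define the affine function
   $$z_\sigma(w)=1-\frac{w(\delta(S)\setminus A_\sigma)}{k-u(A_\sigma)}.$$
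3. Return the network $w^j$ that minimizes $\alpha c(w^j)+\Pi(w^j)$, and the affine function
$$h_x(w)=c(w)+\sum_{\sigma\in\mathcal L}y_\sigma z_\sigma(w).$$

Each denominator is a positive integer, because $u(A_\sigma)\le w^j(\delta(S))<k$. The subroutine computes $N$ Gomory–Hu trees and makes $O(Nn)$ queries, each on at most $Nn$ shortfalls.

## 4 Analysis of the algorithm

**4.1 The affine function is a lower bound.**

**LEMMA 4.1.** *For all $x,w\in\mathbb B$, we have $h_x(w)\le c(w)+\Pi(w)$.*

*Proof.* We always have $y_\sigma\ge0$ and $z_\sigma(w)\le1$. If $\sigma=(S,k)\notin\mathrm{viol}(w)$, then

$$w(\delta(S)\setminus A_\sigma)\ge k-w(A_\sigma)\ge k-u(A_\sigma),$$

so $z_\sigma(w)\le0$. Writing $\mathcal L'=\mathcal L\cap\mathrm{viol}(w)$, we obtain

$$\sum_{\sigma\in\mathcal L}y_\sigma z_\sigma(w)\le\sum_{\sigma\in\mathcal L'}y_\sigma.$$

By submodularity, $y_\sigma$ is at most the marginal value of $\sigma$ with respect to the earlier members of $\mathcal L'$. These marginal values sum to $\pi(\mathcal L')\le\Pi(w)$. ∎

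**4.2 The lower bound pays for the network.**

**LEMMA 4.2.** *The network $w$ returned by Probe$(x)$ satisfies $\alpha c(w)+\Pi(w)\le\rho_N\,h_x(x)$.*

*Proof.* Let $P_j=\Pi(w^j)$ and $P_0=0$. Let $\mathcal L_j$ be the family $\mathcal L$ after round $j$. Since $w^1\ge\dots\ge w^N$, we have

$$\mathrm{gen}(w^j)\subseteq\mathcal L_j\subseteq\mathrm{viol}(w^j).$$

Lemma 2.2 gives $\pi(\mathcal L_j)=P_j$. So the values $y_\sigma$ assigned in round $j$ sum to $P_j-P_{j-1}$.

Suppose that $\sigma=(S,k)$ is added in round $j$. Each edge of $\delta(S)\setminus A_\sigma$ has $x_e=t_jw^j_e$. Hence

$$x(\delta(S)\setminus A_\sigma)=t_j\big(w^j(\delta(S))-u(A_\sigma)\big)<t_j\big(k-u(A_\sigma)\big),$$

which says that $z_\sigma(x)>1-t_j$. Summation by parts now gives

$$\sum_{\sigma\in\mathcal L}y_\sigma z_\sigma(x)\ge\sum_{j=1}^N(P_j-P_{j-1})(1-t_j)=\sum_{j=1}^N(t_{j+1}-t_j)P_j.\tag{4.1}$$

For the edge costs, $c(w^j)\le c(x)/t_j$ implies

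$$\sum_{j=1}^N(t_{j+1}-t_j)\,\alpha c(w^j)\le\alpha N(q-1)\,c(x)=c(x).\tag{4.2}$$

Together, (4.1) and (4.2) show that

$$\sum_{j=1}^N(t_{j+1}-t_j)\big(\alpha c(w^j)+P_j\big)\le h_x(x).$$

The weights $t_{j+1}-t_j$ sum to $1-t_1=1/\rho_N$, so the best index $j$ satisfies the claim. ∎

## 5 Implementation of the algorithm

It remains to find a point $x$ at which $h_x(x)$ is not much larger than $\mathrm{OPT}_{\rm frac}$. The ellipsoid method does this without knowing the optimum.

*Proof of Theorem 1.1.* We may assume $m\ge1$. Let $w^*$ attain $\mathrm{OPT}_{\rm frac}$. Choose $N$ and a rational $\xi\in(0,1)$ with $\rho_N(1+\xi)\le\rho(\alpha)+\varepsilon$.

First suppose that $\mathrm{OPT}_{\rm frac}<1$. Let $w^0$ buy every zero-cost edge up to its bound, and nothing else. We have $\Pi(w^*)=0$, and $w^*$ places total capacity less than 1 on edges of positive cost. Thus $w^*(\delta(S))<w^0(\delta(S))+1$ for every $S$. Since $w^0$ is integral, $\mathrm{viol}(w^0)\subseteq\mathrm{viol}(w^*)$, and $w^0$ has value zero. We always include $w^0$ as a candidate, so from now on assume $\mathrm{OPT}_{\rm frac}\ge1$.

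Let $\Lambda=1+\max_ec_e+\pi_{\max}$. This can be computed, because $\pi_{\max}=\Pi(0)$. Since $\sum_\sigma y_\sigma\le\pi_{\max}$, the coefficient of each variable in $h_x$ has absolute value at most $\Lambda$. Put $\eta=\xi/(m\Lambda)$ and

$$Z=\{w\in\mathbb B:\|w-w^*\|_\infty\le\eta\}.$$

The volume of $Z$ is at least $\eta^m$. By Lemma 4.1,

$$h_x(w)\le h_x(w^*)+\xi\le\mathrm{OPT}_{\rm frac}+\xi\qquad\text{for all }x\in\mathbb B,\ w\in Z.\tag{5.1}$$

We use the central-cut ellipsoid method [GLS88, Theorem 3.2.1], starting from a ball that contains $\mathbb B$. If every center is answered with a halfspace through it, the method produces in polynomial time an ellipsoid of volume less than $\eta^m$. This ellipsoid contains all points of the ball that lie in every one of those halfspaces.

We answer a center $x$ as follows.

- If $x\notin\mathbb B$, we use the direction of a violated bound.
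- If $x\in\mathbb B$, we call Probe$(x)$ and record its network. If $h_x$ is constant, we stop. Otherwise we return the halfspace $\{w:h_x(w)\le h_x(x)\}$.

We claim that some probed point has $h_x(x)\le\mathrm{OPT}_{\rm frac}+\xi$. If not, then by (5.1) we never stop early, and every halfspace contains $Z$. This contradicts the volume bound.

By Lemma 4.2, the best recorded network $w$ satisfies

$$\alpha c(w)+\Pi(w)\le\rho_N(\mathrm{OPT}_{\rm frac}+\xi)\le(\rho(\alpha)+\varepsilon)\,\mathrm{OPT}_{\rm frac}.$$

For the integral statement, take $\alpha=2$ and apply Lemma 2.3 to $w$. ∎

## 6 Lower bounds

**6.1 From bad distributions to hard penalties.** A *covering instance* consists of a finite set $D$ of demands and a monotone function $C:2^D\to\mathbb Q_{\ge0}$ with $C(\emptyset)=0$. Here $C(Q)$ is the least cost of serving all demands in $Q$.

The *$\nu$-fold sum* of the instance consists of $\nu$ disjoint copies. Its demands are $D\times[\nu]$, and its cost function $C^\nu$ adds the costs in the copies. Given a monotone submodular function $p$ with $p(\emptyset)=0$, the prize-collecting problem is to minimize $C(Q)+p(D\setminus Q)$.

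For a random subset $\mathbf Q$ of $D$, write

$$\lambda_d=\Pr[d\in\mathbf Q],\qquad D(t)=\{d:\lambda_d\ge t\}.$$

For $\tau\in(0,1)$, call $\mathbf Q$ an *$(\alpha,\tau)$-witness* if $C(D(\tau))>0$ and

$$\alpha\int_\tau^1C(D(t))\,dt\ \ge\ \mathbb E\,C(\mathbf Q).\tag{6.1}$$

A witness says that a uniform threshold from $[\tau,1]$, with costs multiplied by $\alpha$, loses a factor of at least $1/(1-\tau)$. The next lemma shows that every algorithm must then lose that factor.

**LEMMA 6.1.** *Suppose that $(D,C)$ has an $(\alpha,\tau)$-witness $\mathbf Q$, and let $\varepsilon>0$. There is $\kappa>0$ such that the following holds for all large $\nu$. For every randomized algorithm making at most $2^{\kappa\nu}$ queries, there are a monotone submodular penalty $p$ on $D\times[\nu]$ and a solution $Q^*$ such that its output $Q$ satisfies*

$$\alpha C^\nu(Q)+p(\overline Q)>\Big(\frac1{1-\tau}-\varepsilon\Big)\big(C^\nu(Q^*)+p(\overline{Q^*})\big)$$

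*with probability at least $1-2^{-\kappa\nu}$. Bars denote complements. In each copy, $Q^*$ is a set from the support of $\mathbf Q$.*

*Proof.* List $\tau$ and the distinct values $\lambda_d>\tau$ as $s_1>\dots>s_L=\tau$. Put $\phi_0=0$ and

$$\phi_l=\alpha C(D(s_l)),\qquad\Delta_l=\phi_l-\phi_{l-1}\ge0,\qquad\Phi=\phi_L>0,\qquad\gamma=\mathbb E\,C(\mathbf Q).$$

The left side of (6.1) equals $\sum_l\Delta_l(s_l-\tau)$. Therefore

$$\gamma+\sum_l\Delta_l(1-s_l)\le(1-\tau)\Phi.\tag{6.2}$$

*The penalties.* Fix a small $\eta>0$, and let

$$\beta=\lfloor\eta\nu\rfloor,\qquad\beta_l=\lceil(1-s_l+\eta)\beta\rceil.$$

Take $\nu$ large enough that $\beta\ge1/\eta$. Form $Q^*$ by drawing an independent sample of $\mathbf Q$ in each copy, and let $R=\overline{Q^*}$. For $A\subseteq D\times[\nu]$, write $A_l=A\cap(D(s_l)\times[\nu])$. Define

$$p_0(A)=\frac\nu\beta\sum_l\Delta_l\min\{\beta,|A_l|\},$$

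$$p_R(A)=\frac\nu\beta\sum_l\Delta_l\min\big\{\beta,\ |A_l\setminus R|+\min\{|A_l\cap R|,\beta_l\}\big\}.$$

Both are nonnegative combinations of rank functions of truncated partition matroids. So both are monotone and submodular.

*Every solution is expensive under $p_0$.* Let $A=\overline Q$. Let $l$ be the largest index with $|A_l|<\beta$, or $l=0$ if there is none. If $l>0$, then at least $(1-\eta)\nu$ copies serve all of $D(s_l)$. In either case, $\alpha C^\nu(Q)\ge(1-\eta)\nu\phi_l$. Each term $j>l$ of $p_0(A)$ equals $\nu\Delta_j$. Hence

$$\alpha C^\nu(Q)+p_0(\overline Q)\ge(1-\eta)\nu\Phi.\tag{6.3}$$

*The planted solution is cheap under $p_R$.* By Hoeffding's inequality, $C^\nu(Q^*)\le\nu(\gamma+\eta\Phi)$, except with probability $2^{-\Omega(\nu)}$. Also,

$$p_R(R)\le\frac\nu\beta\sum_l\Delta_l\beta_l\le\nu\sum_l\Delta_l(1-s_l+2\eta).$$

Outside the exceptional event, (6.2) therefore gives

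$$C^\nu(Q^*)+p_R(R)\le(1-\tau+3\eta)\nu\Phi.\tag{6.4}$$

*The two penalties are hard to distinguish.* Fix $A$ and $l$. Choose $A'\subseteq A_l$ of size $\min\{\beta,|A_l|\}$, independently of $R$. If $|A'\cap R|\le\beta_l$, then

$$|A'|\le|A_l\setminus R|+\min\{|A_l\cap R|,\beta_l\}\le|A_l|,$$

and the $l$th terms of $p_0(A)$ and $p_R(A)$ agree.

The variable $|A'\cap R|$ has mean at most $(1-s_l)\beta$. It is a sum of independent contributions from the copies. The contribution of copy $i$ lies in $[0,a_i]$, where $a_i\le|D|$ and $\sum_ia_i\le\beta$. Hoeffding's inequality gives

$$\Pr[|A'\cap R|>\beta_l]\le\exp(-2\eta^2\beta/|D|).$$

Thus, for each fixed $A$, we have $p_R(A)=p_0(A)$ except with probability $2^{-\Omega(\nu)}$.

Now fix the random bits of the algorithm and run it against $p_0$. Its queries and its output $Q$ do not depend on $R$. Apply a union bound to the queries and to $\overline Q$. For small enough $\kappa$, with probability at least $1-2^{-\kappa\nu}$, the two penalties agree on all these sets and (6.4) holds.

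In that event the algorithm behaves identically against $p_R$. By (6.3) and (6.4), it loses a factor of at least $(1-\eta)/(1-\tau+3\eta)$. For small $\eta$ this exceeds $1/(1-\tau)-\varepsilon$. Averaging gives a single choice of $R$ with the stated probability over the random bits. ∎

For rational $\alpha$, the penalties are rational with denominators of size $O(\nu)$. Multiplying all costs and penalties by a common denominator makes them integers.

**6.2 A witness for network design.** We construct a random network that serves each demand with some probability. Serving all demands of probability at least $t$ will cost nearly $1/t$ times as much as this network, for all relevant $t$ at once.

*Proof of Theorem 1.2.* Take a large integer $a$, and let $b=a-1$, $L=\lceil a/\alpha\rceil$ and $B=b^L$. Start with a complete $a$-ary tree of depth $L$. Add a hub $o$, which serves as the parent of the root. The instance has three parts.

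- Each tree vertex is joined to its parent by an edge of cost 0 and bound $B$.
- Each leaf is joined to $o$ by a *link* of cost 1 and bound 1.
- Each tree vertex $v$ of depth $j$ demands connectivity $B+b^{L-j}$ to its parent.

Thus $K=2B$ suffices.

Consider the cut around the subtree of a vertex $v$ of depth $j$. It shows that any fractional network serving $v$ places capacity at least $b^{L-j}$ on the links of that subtree.

Conversely, buy all zero-cost edges up to their bounds, and buy $b^{L-j}$ links in the subtree. Route one unit from $v$ down to each of these links and across it to $o$. Then route this flow from $o$ down the tree to the parent of $v$. No tree edge carries more than $b^{L-j}\le B$ units. The edge from $v$ to its parent is still unused and carries $B$ more. So the demand of $v$ is served.

Let $C(Q)$ be the least cost of a fractional network that serves $Q$. Define $\mathbf Q$ from the top down. Select the root, and let each selected internal vertex select a uniformly random set of $b$ of its $a$ children.

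A selected vertex of depth $j$ has exactly $b^{L-j}$ selected leaves in its subtree. Hence the links at the selected leaves, with the zero-cost edges, form an integral network of cost $B$ that serves $\mathbf Q$. The demand of the root alone forces this cost, so $C(\mathbf Q)=B$.

A vertex of depth $j$ is selected with probability $\theta_j=(b/a)^j$. The $a^j$ subtrees at depth $j$ are disjoint, so

$$C(D(t))\ge a^jb^{L-j}=B/\theta_j\qquad\text{for }t\le\theta_j.$$

With $\tau=\theta_L$, it follows that

$$\alpha\int_\tau^1C(D(t))\,dt\ge\alpha\sum_{j=0}^{L-1}(\theta_j-\theta_{j+1})\frac B{\theta_j}=\frac{\alpha L}{a}\,B\ge B.$$

So $\mathbf Q$ is an $(\alpha,\tau)$-witness. Moreover, $\tau=(1-1/a)^{\lceil a/\alpha\rceil}\to\mathrm e^{-1/\alpha}$ as $a\to\infty$.

Fix $a$ with $1/(1-\tau)>\rho(\alpha)-\varepsilon/2$. Apply Lemma 6.1, with $\varepsilon/2$, to $\nu$ disjoint copies of this graph. The number of vertices is $n=\Theta(\nu)$.

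Turn $p$ into a penalty $\pi$ as in Section 2.1. Each query to $\pi$ is answered by one query to $p$. If the output $w$ serves exactly the demands $Q$, then $c(w)\ge C^\nu(Q)$ and $\Pi(w)=p(\overline Q)$. Finally, the planted set $Q^*$ is served by an integral network of cost $C^\nu(Q^*)$, so $\mathrm{OPT}\le C^\nu(Q^*)+p(\overline{Q^*})$. The theorem follows. ∎

The construction uses zero-cost edges with $u_e<K$. It does not cover the special case in which every edge has unlimited copies.

**6.3 Threshold rounding is optimal for covering problems.** Witnesses are the only obstacle to approximation with few queries. For $\lambda\in[0,1]^D$, define

$$\hat p(\lambda)=\int_0^1p(\{d:\lambda_d<t\})\,dt.$$

This is the Lovász extension of $p$ at $\mathbf 1-\lambda$. It is convex and nonincreasing, and it equals $p(D\setminus Q)$ at the indicator vector of $Q$. Its value and a subgradient can be computed with $|D|$ queries [Edm70, Lov83].

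**THEOREM 6.1.** *Let $\mathcal C$ be a class of integer-valued covering instances that is closed under $\nu$-fold sums. Let $\tau^*$ be the supremum of those $\tau$ for which some instance in $\mathcal C$ has a $(1,\tau)$-witness, or 0 if there is none.*

*Consider algorithms for integer-valued monotone submodular penalties that know $C$, have unrestricted running time, and make $\mathrm{poly}(|D|,\log(2+C(D)+p(D)))$ queries. The infimum of their constant approximation ratios on $\mathcal C$ is $1/(1-\tau^*)$. If $\tau^*=1$, no constant ratio is attainable.*

*Proof.* Lemma 6.1 gives the lower bound. To keep $C$ unscaled and $p$ integral, take $\eta$ to be the reciprocal of an integer that divides $\nu$. Then $\nu/\beta$ is an integer.

For the upper bound, fix $\tau\in(\tau^*,1)$, and let $W$ be the optimal value. Define

$$\hat C(\lambda)=\min\{\mathbb E\,C(\mathbf Q):\Pr[d\in\mathbf Q]\ge\lambda_d\text{ for all }d\}.$$

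This function is convex and can be computed without queries. At the indicator vector of an optimal solution, $\hat C+\hat p$ equals $W$. For any fixed $\xi>0$, the ellipsoid method therefore finds, with polynomially many queries, a point $\lambda$ with $\hat C(\lambda)+\hat p(\lambda)\le W+\xi$.

Let $Q_t=\{d:\lambda_d\ge t\}$. The random set that attains $\hat C(\lambda)$ is not a $(1,\tau)$-witness, and its threshold sets contain the sets $Q_t$. Hence $\int_\tau^1C(Q_t)\,dt\le\hat C(\lambda)$, and

$$\int_\tau^1\big(C(Q_t)+p(D\setminus Q_t)\big)\,dt\le W+\xi.$$

There are at most $|D|+1$ distinct sets $Q_t$. The best has value at most $(W+\xi)/(1-\tau)$. If $W\ge1$, this gives the ratio $(1+\xi)/(1-\tau)$. If $W=0$ and $\xi<1-\tau$, the value is an integer below 1, so it is zero. ∎

**6.4 A problem whose threshold is exactly $\rho(2)$.** We use a theorem of Frankl and Rödl [FR87], which was first applied to vertex cover relaxations in [KG98]. For every $\zeta\in(0,1/2)$ there is $\omega>0$ with the following property. If $(1-\zeta)s$ is an even integer and $s$ is large, then every subset of $\{0,1\}^s$ with no two points at Hamming distance exactly $(1-\zeta)s$ has size at most $(2-\omega)^s$.

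*Proof of Theorem 1.3.* We may take costs and penalties to be integers. Let $W$ be the optimal value.

*Upper bound.* This is standard threshold rounding. Let $x$ assign a value in $[0,1]$ to each point, and let $\lambda_d(x)=\min\{1,x(d)\}$ for each 2-interval $d$. The function $c(x)+\hat p(\lambda(x))$ is convex and agrees with the objective at integral points. So we can find in polynomial time an $x$ at which it is at most $W+\xi$.

If $\lambda_d(x)\ge t$, then one of the two intervals of $d$ has $x$-value at least $t/2$. Interval matrices are totally unimodular, so we can hit all these intervals at cost at most $2c(x)/t$. Averaging over $t\in[\mathrm e^{-1/2},1]$ shows that the best threshold gives value at most $\rho(2)(W+\xi)$. The additive error is handled as in Theorem 6.1.

*Lower bound.* Copies of an instance can be placed on disjoint parts of the line. By Lemma 6.1, it suffices to give a $(1,\tau)$-witness for each $\tau\in(0,\mathrm e^{-1/2})$.

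Take a large integer $N$, and put $\zeta=1/N$ and $M=N!$. Let $H$ be the graph on $\{0,1\}^s$ whose edges join points at distance $(1-\zeta)s$. Choose $s$ to be a multiple of $2N$, large enough that every vertex cover of $H$ has at least $(1-\zeta)2^s$ vertices.

Give each vertex of $H$ its own block of $M$ consecutive unit-cost points, numbered $1,\dots,M$. Create one demand for each edge $vv'$ of $H$ and each interval $I\subseteq[M]$ with $1\le|I|\le N$. The demand is the union of the copies of $I$ in the blocks of $v$ and $v'$.

Choose a coordinate $i\in[s]$ and a residue $r$ modulo $N$, uniformly and independently. In each block with $v_i=1$, buy the points congruent to $r$. The cost is $\gamma=2^{s-1}M/N$. Let $\mathbf Q$ be the set of demands that are hit, so that $C(\mathbf Q)\le\gamma$. The ends of an edge differ in coordinate $i$ with probability $1-\zeta$. Hence a demand with interval $I$ lies in $\mathbf Q$ with probability at least $(1-\zeta)|I|/N$.

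Fix $t\in[\tau,1-\zeta]$, and let $j=\lceil tN/(1-\zeta)\rceil\le N$. Then $D(t)$ contains every demand with $|I|=j$. Partition $[M]$ into $M/j$ intervals of length $j$. In any solution serving $D(t)$, and for each of these intervals, the blocks in which it is hit form a vertex cover of $H$. Therefore

$$C(D(t))\ge\frac Mj(1-\zeta)2^s\ge\frac{2(1-\zeta)\gamma}{t/(1-\zeta)+\zeta}.$$

Integrate this bound over $[\tau,1-\zeta]$ and divide by $\gamma$. As $N\to\infty$, the result tends to $2\ln(1/\tau)>1$. So (6.1) holds with $\alpha=1$ for all large $N$. ∎
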